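\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qm}{Q^{\mathrm{mem}}}

\title{Proper learning of halfspaces and the centerpoint bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An exact learner identifies an unknown halfspace on a known set of $n$ points in $\R^d$ by proposing classifiers and receiving counterexamples.
If arbitrary classifiers may be proposed, then $O(d\log n)$ counterexamples suffice.
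If every proposal must itself be a halfspace, then the classical centerpoint method uses $O(d^2\log n)$.
We prove that the second factor of $d$ is necessary.
For $n$ at least a fixed power of $d$, we show that
(a) the worst-case complexity of proper learning is $\Theta(d^2\log n)$, and
(b) membership queries lower it only to $\Theta(d^2\log n/\log d)$.
We also show that
(c) on the grid of $b$-bit floating-point vectors, with $b\ge4\log d$, the complexity is $\Theta(d^3b)$, against $\Theta(d^2b)$ on the fixed-point grid, and
(d) for $n\ge d^{16k}$ and $k\le d/200$, a learner that proposes arbitrary Boolean functions of $k$ halfspaces still needs $\Omega(d^2\log n/(k^2\log d))$ queries.
All of the lower bounds hold for randomized learners with unlimited computation.
\end{abstract}

\maketitle

\section{Introduction}

A learner with \textit{equivalence queries} tries to identify an unknown classifier by repeated guessing.
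After each wrong guess, a teacher points to an input that the guess misclassifies.
We consider the case where the unknown classifier is a halfspace, and the inputs come from a known set $X$ of $n$ points in $\R^d$.
The learner is \textit{proper} if all of its guesses are halfspaces.
The perceptron algorithm is a proper learner, as are cutting-plane methods and the rule that retrains a support vector machine after every mistake.

There are $n^{O(d)}$ ways to split $X$ by a hyperplane.
A learner that guesses the majority vote of the splits not yet refuted discards half of them with each counterexample, so it needs $O(d\log n)$ queries.
However, this vote is usually not a halfspace.
A proper learner can guess a \textit{centerpoint} of the remaining splits instead.
This discards a fraction of about $1/d$ of them, and gives the bound $O(d^2\log n)$.
The geometric approach to proper learning goes back to Maass and Tur\'an~\cite{MT}.
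Their lower bound, like the later ones that we know of, is at most of order $d\log n$.
This leaves a factor of $d$ undecided, and that factor is the entire possible cost of being proper.

In this paper, we show that the centerpoint method is optimal.
There are sets of $n$ points on which every proper learner needs $\Omega(d^2\log(1+n/d^2))$ queries (Theorem~\ref{thm:main}).
This is tight up to a constant factor when $n\ge d^{2+\delta}$ for any fixed $\delta>0$.
It is also tight when $n=O(d^2)$, where a constant fraction of all the points must be received as counterexamples.
The full factor of $d$ appears on a familiar domain, namely the set of all vectors with floating-point coordinates (Theorem~\ref{thm:float}).
We then give the learner more power.
Asking for the labels of chosen points saves a factor of order exactly $\log d$, and combining $k$ halfspaces in each guess saves at most a further factor of order $k^2$ (Theorem~\ref{thm:mem}).

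The basic obstruction is a Radon partition: a set of labeled points, about $d$ in number, whose two classes have intersecting convex hulls.
Every halfspace disagrees with one of the labels.
If the target disagrees with only one, then a proper learner needs about $d$ queries to find out which, and it learns only $\log d$ bits.
Repeating this at smaller and smaller scales is easy if each outcome may have its own new points, but $n$ points then allow only $\log n/\log d$ repetitions.
We arrange that each point depends on only a $1/d$ fraction of the earlier outcomes.
This allows $d$ times as many repetitions.

\section{Background on exact learning of halfspaces}

We first fix the model and review earlier work.
We then recall the two upper bounds that we will match, and record a lemma about guessing.

\subsection{Preliminaries}

We write $[r]=\{1,\ldots,r\}$, and $\log$ has base $2$.
Asymptotic notation hides absolute constants.
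A \textit{halfspace} is a function $h\colon\R^d\to\{-1,1\}$ with $h(\x)=1$ exactly when $\langle\w,\x\rangle\ge\tau$.
We call $\w$ its \textit{weight vector}, and we allow $\w=\mathbf{0}$.

The following model is due to Angluin~\cite{Ang88}.
A finite set $X\subseteq\R^d$ is known to the learner, and a target halfspace $h^*$ is fixed in advance.
In an \textit{equivalence query}, the learner proposes a classifier $h$.
If $h=h^*$ on $X$, then learning ends.
Otherwise the teacher chooses and returns some $\x\in X$ with $h(\x)\ne h^*(\x)$.
In a \textit{membership query}, the learner names a point $\x\in X$ and receives $h^*(\x)$.
The \textit{cost} of a randomized learner is its expected number of queries, maximized over targets and teachers.

\begin{definition}
Let $Q(X)$ be the optimal cost of a learner that makes only equivalence queries, all of which are halfspaces.
Let $\Qm_k(X)$ be the optimal cost of a learner that may also make membership queries, and whose equivalence queries have the form $\x\mapsto g(h_1(\x),\ldots,h_k(\x))$.
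Here the Boolean function $g$ and the halfspaces $h_i$ may change from query to query.
Let $Q(d,n)$ and $\Qm_k(d,n)$ be the maxima of these quantities over all $X\subseteq\R^d$ with $|X|\le n$.
\end{definition}

A halfspace restricts to a halfspace on any affine subspace, so lower bounds carry over to higher dimensions.
In each of our lower bounds, the target and the teacher are determined by a \textit{secret} drawn from a finite probability space.
By fixing the learner's coins, it suffices to bound the average number of queries of a deterministic learner.
We may assume that this learner finishes for every secret, since otherwise the average is infinite.

\subsection{Earlier work}

The bound $O(d\log n)$ for unrestricted guesses comes from the halving algorithm~\cite{Ang88,Lit}.
For the grid $\{0,\ldots,2^b-1\}^d$, Maass and Tur\'an~\cite{MT} gave a proper learner with $O(d^2(b+\log d))$ queries, and they proved the lower bound $\Omega(d^2b)$.
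Since this grid has $n=2^{bd}$ points, the lower bound is $\Omega(d\log n)$.

For general concept classes, the cost of being proper is governed by Helly-type parameters~\cite{Ang90,BCGS,CF,HLM}.
For halfspaces, the upper bounds in this theory involve the product of $d$ and $d\log n$, whereas the lower bounds involve only their maximum.
Braverman, Kol, Moran, and Saxena~\cite{BKMS} met the same gap, up to logarithmic factors, in two-party communication, and they asked whether proper learning is really more expensive there.
Our results concern queries, and do not answer their question.

Two changes to the model are known to remove the extra factor of $d$.
Angluin and Dohrn~\cite{AD} showed that proper learning matches the halving bound when counterexamples are random.
Hopkins, Kane, Lovett, and Mahajan~\cite{HKLM} showed that $\widetilde O(d\log n)$ membership queries suffice when they may be asked at points outside $X$.

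\subsection{The upper bounds}

We use three classical facts.
\begin{itemize}
\item Halfspaces label $n$ points of $\R^d$ in at most $N=2\sum_{i=0}^d\binom{n-1}{i}$ ways~\cite{Cov}.
Thus $\log N=O(d\log(2+n/d))$.
\item Every finite set $P\subseteq\R^D$ has a \textit{centerpoint}, meaning a point such that each closed halfspace containing it contains at least $|P|/(D+1)$ points of $P$~\cite{Mat}.
\item If no halfspace realizes a labeling of a finite subset of $\R^d$, then this is already so on at most $d+2$ of the points~\cite{Kir}.
\end{itemize}
The next proposition is known; for the first part see~\cite{MT,BCGS}, and the second part follows an argument of Moshkov and Heged\H{u}s~\cite{Mos,Heg}.
We include the short proof.

\begin{proposition}\label{prop:upper}
For $d\ge2$, we have
\[
Q(d,n)\le1+\min\{n,\,(d+2)\ln N\}
\quad\text{and}\quad
\Qm_1(d,n)=O\Big(\frac{d}{\log d}\log N\Big).
\]
\end{proposition}

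\begin{proof}
A learner that stays consistent with its counterexamples receives at most $n$ of them.
For the next bound, represent each realizable labeling by a pair $(\w,\tau)\in\R^{d+1}$ whose hyperplane misses $X$.
Propose a centerpoint of the representatives that are consistent so far.
If $\x$ is returned and has true label $y$, then the centerpoint lies in the closed halfspace $\{(\w,\tau)\mid y(\langle\w,\x\rangle-\tau)\le0\}$.
All representatives in this halfspace are refuted, and they form at least a $1/(d+2)$ fraction.

Now allow membership queries.
Suppose that $M$ labelings are still consistent, and let $g$ be their majority vote.
If $g$ is realized by a halfspace, then propose it, which ends learning or halves $M$.
Otherwise, take at most $d+2$ points on which $g$ is not realizable.
Query them one at a time, always choosing a point at which the most currently consistent labelings disagree with $g$.
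Stop at the first answer that disagrees with $g$, say the $i$-th.
The sets of disagreeing labelings at steps $1,\ldots,i$ are disjoint and have non-increasing sizes, each at most $M/2$.
Only the last set survives.
So $i\le d+2$ queries divide $M$ by at least $\max\{2,i\}$, and the bound follows.
\end{proof}

\subsection{Guessing a hidden value}

\begin{lemma}\label{lem:guess}
Let $\xi$ be uniform on a set of size $A$.
A deterministic procedure asks questions ``is $\xi\in S$?'' with $|S|\le q$, and stops no later than the first positive answer.
If it gets a positive answer with probability $p$, then it asks at least $pA/(2q)$ questions on average.
\end{lemma}

\begin{proof}
Let $U$ be the union of the sets that are asked about as long as the answers are negative, so that $|U|=pA$.
Order $U$ by first appearance.
Its $i$-th element takes at least $i/q$ questions, and each element outside $U$ takes at least $|U|/q$.
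Hence the average is at least $|U|/(2q)$.
\end{proof}

\section{A hierarchy of scales}\label{sec:scales}

Both of our constructions use the following weights.
Fix an even integer $r\ge16$, an integer $s\ge1$, and a number $\eps\le1/2$ such that $1/\eps$ is a positive integer.
Put $T=rs/2$.
We call the elements of $[r]$ \textit{blocks} and the elements of $[T]$ \textit{levels}.

\begin{definition}
The \textit{schedule} is the following random sequence of blocks $j_1,\ldots,j_T$.
A block is \textit{exhausted} at level $t$ if it occurs $s$ times among $j_1,\ldots,j_{t-1}$, and it is \textit{available} otherwise.
Given $j_1,\ldots,j_{t-1}$, the block $j_t$ is uniform among the available blocks.
\end{definition}

A weight vector $\w$ will have coordinates $w_0,\lambda_1,\ldots,\lambda_r$, along with others introduced later.
The target will be the halfspace $\langle\w^*,\x\rangle\ge0$, where
\[
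w_0^*=1\qquad\text{and}\qquad\lambda_j^*=\sum_{t\,:\,j_t=j}\eps^t.
\]
We identify a linear form $f$ in $\w$ with its vector of coefficients, so that $f(\w)=\langle\w,f\rangle$.
In this way, linear forms become points of the domain.

At level $t$, the \textit{history} of block $j$ is the set $\{i<t\mid j_i=j\}$.
We magnify by $\eps^{-t}$ around the part of the target that these histories determine, using the forms
\[
\bar\lambda_j=\eps^{-t}\Big(\lambda_j-w_0\sum_{i<t\,:\,j_i=j}\eps^i\Big)
\qquad\text{and}\qquad
\sigma_t=\eps^{-t}\Big(\sum_{j=1}^r\lambda_j-w_0\sum_{i=1}^{t-1}\eps^i\Big).
\]
The level of $\bar\lambda_j$ will be clear from context.

\begin{lemma}\label{lem:scales}
At every level $t$, the following hold.
\begin{enumerate}
\item[$(i)$] More than $r/2$ blocks are available.
\item[$(ii)$] $\bar\lambda_1+\cdots+\bar\lambda_r=\sigma_t$.
\item[$(iii)$] Both $\bar\lambda_j(\w^*)-\one[j=j_t]$ and $\sigma_t(\w^*)-1$ lie in $[0,2\eps]$.
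\end{enumerate}
\end{lemma}

\begin{proof}
At most $(t-1)/s<r/2$ blocks are exhausted, which gives $(i)$.
The histories partition $[t-1]$, which gives $(ii)$.
The differences in $(iii)$ are sums of distinct positive powers of $\eps$, so they are at most $\eps/(1-\eps)\le2\eps$.
\end{proof}

By $(ii)$, the $r+1$ forms $\sigma_t-w_0/2$ and $w_0/(2r)-\bar\lambda_j$ sum to zero, so no weight vector makes all of them positive.
By $(iii)$, for small $\eps$ the target makes all but one of them positive.
This is our obstruction at level $t$.
The important feature is that $\bar\lambda_j$ depends on the history of only one block, while $\sigma_t$ does not depend on the schedule at all.

\section{Lower bounds for proper learners}\label{sec:proper}

The obstruction above costs the learner about one query for each block that it rules out.
In this section, we make it carry out a binary search before it can rule out a block.

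\subsection{The teacher}

Fix an integer $m\ge1$, and put $V=2^m$ and $\eps=1/(64rV)$.
The secret consists of the schedule, together with independent uniform values $v_{t,j}\in\{0,\ldots,V-1\}$ for all $t\in[T]$ and $j\in[r]$.
We work in $\R^{2r+1}$, with further coordinates $\mu_1,\ldots,\mu_r$.
Their target values, and their magnifications at level $t$, are
\[
\mu_j^*=\sum_{i\,:\,j_i=j}v_{i,j}\eps^i
\qquad\text{and}\qquad
\bar\mu_j=\eps^{-t}\Big(\mu_j-w_0\sum_{i<t\,:\,j_i=j}v_{i,j}\eps^i\Big).
\]
As in Lemma~\ref{lem:scales}, we have
\begin{equation}\label{eq:mu}
0\le\bar\mu_j(\w^*)-\one[j=j_t]\,v_{t,j}\le2V\eps.
\end{equation}

The teacher keeps a current level $t$, which starts at $1$.
Given a query with weight vector $\w$, it selects a form by the first of the following rules that applies.
\begin{enumerate}
\item If $w_0\le0$, then select $w_0$.
\item If $\sigma_t(\w)\le w_0/2$, then select $\sigma_t-w_0/2$.
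\item Let $j$ be the first block with $\bar\lambda_j(\w)>w_0/(2r)$, which exists by Lemma~\ref{lem:scales}$(ii)$.
If $j$ is exhausted, then select
\[
\Big(\frac{\eps^T}{2r}+\sum_{i<t\,:\,j_i=j}\eps^i\Big)w_0-\lambda_j.
\]
\item For the same $j$, let $a$ be the element of $\{0,\ldots,V-1\}$ nearest to $\bar\mu_j(\w)/\bar\lambda_j(\w)$, taking the smaller one in a tie.
We call this step a \textit{probe}.
It has four possible outcomes.
\begin{enumerate}
\item If $v_{t,j}>a$, then select $4\bar\mu_j-(4a+3)\bar\lambda_j+w_0/(2r)$.
\item If $v_{t,j}<a$, then select $(4a-3)\bar\lambda_j-4\bar\mu_j+w_0/(2r)$.
\item If $v_{t,j}=a$ and $j\ne j_t$, then select $w_0/(2r)-\bar\lambda_j$.
\item If $v_{t,j}=a$ and $j=j_t$, then increase $t$ by one and start again with the same query.
\end{enumerate}
\end{enumerate}
Once $t$ exceeds $T$, the teacher answers in any truthful way.

\begin{lemma}\label{lem:valid}
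Every selected form $f$ satisfies $f(\w)\le0<f(\w^*)$.
\end{lemma}

\begin{proof}
For rules (1), (2), and (4c), this follows from Lemma~\ref{lem:scales}$(iii)$ and $2\eps<1/(2r)$.
In rule (3), block $j$ never occurs again, so $f(\w^*)=\eps^T/(2r)>0$.
Also $f(\w)=\eps^Tw_0/(2r)-\eps^t\bar\lambda_j(\w)<0$.

In rule (4a) we have $a<V-1$, so the choice of $a$ gives $\bar\mu_j(\w)\le(a+\frac12)\bar\lambda_j(\w)$.
In rule (4b) we have $a>0$, so $\bar\mu_j(\w)\ge(a-\frac12)\bar\lambda_j(\w)$.
In both cases $f(\w)\le w_0/(2r)-\bar\lambda_j(\w)<0$.
To evaluate these two forms at $\w^*$, first replace $(\bar\lambda_j,\bar\mu_j)$ by $(0,0)$ if $j\ne j_t$, and by $(1,v_{t,j})$ if $j=j_t$.
The resulting value is at least $1/(2r)$.
Since $|4a\pm3|\le4V$, Lemma~\ref{lem:scales}$(iii)$ and \eqref{eq:mu} show that the replacement changed the value by at most $16V\eps=1/(4r)$.
\end{proof}

Thus the target labels the point $f$ by $1$ and the point $-f$ by $-1$.
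If the query $h$ has $h(f)=-1$, then the teacher returns $f$.
Otherwise $h(-f)=1$, because $\langle\w,-f\rangle\ge\langle\w,f\rangle$, and the teacher returns $-f$.
Let $\mathcal F$ be the finite set of forms that can be selected, over all secrets and all queries.

\begin{proposition}\label{prop:proper}
If a finite set $X\subseteq\R^{2r+1}$ contains $\mathcal F\cup-\mathcal F$, then $Q(X)\ge mr^2s/32$.
\end{proposition}

\begin{proof}
Fix a deterministic learner.
It cannot finish before the level exceeds $T$.
Let $Z$ be the string of probe outcomes up to that time.
The outcomes so far determine the blocks $j_i$ and the values $v_{i,j_i}$ for all $i<t$.
By induction, they determine the whole interaction up to the next probe, including the triple $(t,j,a)$ of that probe.

Call a pair $(t,j)$ a \textit{hit} if some probe of it has outcome (c) or (d).
Let $H$ be the number of hits, which is a function of $Z$.
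A string $z$ with $H(z)$ hits specifies the values of $H(z)$ of the independent variables $v_{t,j}$, so $\Pr[Z=z]\le2^{-mH(z)}$.
Therefore the entropy of $Z$ is at least $m\,\E H$ bits.
The possible strings use four letters and are prefix-free, since each ends at its $T$-th outcome (d).
By the source coding theorem, the length of $Z$ satisfies $\E|Z|\ge m\,\E H/2$.

Next, condition on all of the values $v_{i,j}$ and on $j_1,\ldots,j_{t-1}$.
Until level $t$ ends, the interaction depends on $j_t$ only through the questions ``is $j_t=j$?'', one for each hit $(t,j)$.
Lemma~\ref{lem:guess} with $p=q=1$ and $A>r/2$ shows that level $t$ has at least $r/4$ hits on average.
So $\E|Z|\ge mrT/8$.

Each probe, apart from the $T$ probes with outcome (d), answers one query.
Since $r\ge16$, the average number of queries is at least $mrT/8-T\ge mrT/16=mr^2s/32$.
\end{proof}

\subsection{Arbitrary finite domains}

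We can now prove our main result.

\begin{theorem}\label{thm:main}
For $d\ge33$ and $n\ge2048$, we have
\[
Q(d,n)=\Omega\big(d^2\log(1+n/d^2)\big).
\]
In particular, $Q(d,n)=\Theta(d^2\log n)$ for $n\ge d^3$, and $Q(d,n)=\Theta(n)$ for $n\le d^2$.
\end{theorem}

\begin{proof}
Take $s=1$, so that $T=r/2$.
An available block has empty history, and an exhausted block has a history of size one.
Hence the four rules can select at most $1$, $T$, $rT$, and $rT(2V+1)$ forms, respectively.
The total is at most $2r^2V$.
So $X=\mathcal F\cup-\mathcal F$ has at most $4r^22^m$ points, and $Q(X)\ge mr^2/32$.

Let $r$ be the largest even integer that is at most $\min\{(d-1)/2,\sqrt{n/8}\}$, and let $m=\lfloor\log(n/(4r^2))\rfloor$.
Then $r\ge16$, $m\ge1$, $2r+1\le d$, and $|X|\le n$.
If $n\ge2d^2$, then $r=\Omega(d)$ and $m=\Omega(\log(1+n/d^2))$.
Otherwise $r^2=\Omega(n)$, and $n\ge d^2\ln(1+n/d^2)$.
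This proves the lower bound.
The matching upper bounds are in Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:valid}, the teacher is a separation oracle for the feasible system of inequalities $f(\w)>0$, where $f$ ranges over the forms in $\mathcal F$ with $f(\w^*)>0$.
So the same lower bound holds for solving strict linear inequalities with a separation oracle, even when a list of $n$ candidates containing all of the inequalities is known in advance.
\end{remark}

\subsection{Floating-point domains}

The domain in Theorem~\ref{thm:main} was built for the purpose.
By using each block many times, we can show that the centerpoint method is also optimal on a full grid.
For a positive integer $b$, let
\[
\mathrm{FP}_b=\{a\cdot2^e\mid a,e\in\mathbb Z,\ |a|\le2^b,\ |e|\le2^b\}
\]
be the floating-point numbers whose mantissa and exponent have about $b$ bits each.

\begin{theorem}\label{thm:float}
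If $d\ge64$ and $b\ge4\log d$, then $Q(\mathrm{FP}_b^{\,d})=\Theta(d^3b)$.
\end{theorem}

\begin{proof}
The grid has $2^{O(bd)}$ points, so the upper bound follows from Proposition~\ref{prop:upper}.
For the lower bound, let $r=s$ be the power of two in $(d/8,d/4]$, and let $m=\lfloor b/2\rfloor$.
Since $64r\le d^2\le2^{b/2}$, the number $1/\eps$ is a power of two and is at most $2^b$.
Since $b(T+2)\le bd^2\le2^b$, every power of two between $\eps^{T+2}$ and $1$ has an allowed exponent.

We claim that each form in $\mathcal F$ has a positive multiple
\[
f=f_0(\lambda,\mu)+(\gamma_0+\cdots+\gamma_s)w_0,
\]
where the coefficients of $f_0$ and the numbers $\gamma_i$ lie in $\mathrm{FP}_b$, and $|\gamma_i|\le1$.
This is clear for rules (1) and (3).
Multiplying the form in rule (2) by $\eps^t(1-\eps)$ gives
\[
(1-\eps)\sum_j\lambda_j+\Big(-\eps+\frac{\eps^t}{2}+\frac{\eps^{t+1}}{2}\Big)w_0,
\]
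and $1-\eps=(1/\eps-1)\eps\in\mathrm{FP}_b$.
Multiplying the form in rule (4a) by $\eps^t$ gives
\[
4\mu_j-(4a+3)\lambda_j+\Big(\frac{\eps^t}{2r}+\sum_{i<t\,:\,j_i=j}(4a+3-4v_{i,j})\eps^i\Big)w_0.
\]
The sum has at most $s$ terms, and all of the integer factors have absolute value at most $4V\le1/\eps$.
Rules (4b) and (4c) are handled by the same multiplication.

It remains to spread the coefficient of $w_0$ over several coordinates.
Introduce new weights $z_0,\ldots,z_s,u$, for a total of $3r+3\le d$, and define
\[
\tilde f=f_0(\lambda,\mu)+\sum_{i=0}^s\gamma_iz_i-(s+1)u.
\]
Extend the target by $z_i^*=1$ and by a number $u^*>0$ so small that $f(\w^*)>0$ implies $\tilde f(\w^*)>0$ for each of the finitely many forms $f$.

The new teacher first checks the forms $u\pm(z_i-w_0)$, which are positive at the target.
If one of them is not positive at the query, then it is selected.
Otherwise $|z_i-w_0|<u$ for all $i$, and hence $\tilde f(\w)\le f(\w)$ for every $f$.
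The teacher then follows the old rules, selecting $\tilde f$ in place of $f$.
So the conclusion of Lemma~\ref{lem:valid} still holds, and all selected forms and their negatives lie in the grid after padding with zeros.
The initial check does not depend on the secret.
Therefore the proof of Proposition~\ref{prop:proper} applies unchanged, and gives $mr^3/32=\Omega(d^3b)$ queries.
\end{proof}

For comparison, halving uses $O(d^2b)$ queries on this grid, and for the same $b$ proper learning takes $\Theta(d^2b)$ queries on the fixed-point grid~\cite{MT}.

\section{Membership queries and several halfspaces}

The teacher of Section~\ref{sec:proper} does not withstand a stronger learner.
Membership queries allow a direct binary search for each weight, and a vote of three halfspaces can fit labels that no single halfspace fits.
We deal with the second problem in Section~\ref{ssec:radon}, and with the first in Section~\ref{ssec:locks}.

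\subsection{Radon partitions for several halfspaces}\label{ssec:radon}

Suppose that some linear forms sum to zero.
Any weight vector that does not vanish on all of them is positive on one and negative on another.
The next lemma finds two sparse combinations of the forms that play these roles for $K$ weight vectors at once.
Its proof is Carath\'eodory's theorem followed by rounding.

\begin{lemma}\label{lem:radon}
Let $\mathbf u_1,\ldots,\mathbf u_K\in\R^R$ each have coordinate sum zero.
Then there are non-negative integer vectors $\nu$ and $\nu'$, each with at most $K$ non-zero entries and with coordinate sum at most $8K^2R$, such that
\[
\langle\mathbf u_i,\nu\rangle\,\langle\mathbf u_i,\nu'\rangle<0
\qquad\text{whenever }\mathbf u_i\ne\mathbf 0.
\]
\end{lemma}

\begin{proof}
Discard the zero vectors, scale the others so that $\|\mathbf u_i\|_\infty=1$, and let $U$ be the matrix with these rows.
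Let $\mathbf z$ be uniform in $[-1,1]^R$.
Conditioning on all coordinates of $\mathbf z$ except one where $\mathbf u_i$ equals $\pm1$, we see that $|\langle\mathbf u_i,\mathbf z\rangle|<1/(2K)$ has probability at most $1/(2K)$.
So we can fix $\mathbf z$ with $|\langle\mathbf u_i,\mathbf z\rangle|\ge1/(2K)$ for all $i$.

Consider the linear program that minimizes the coordinate sum of $\mathbf y\ge\mathbf 0$ subject to $U\mathbf y=U\mathbf z$.
The vector $(1,\ldots,1)+\mathbf z$ is feasible.
Hence a basic optimal solution $\mathbf y$ has sum at most $2R$ and at most $K$ non-zero entries.
Let $\nu$ be $4K^2\mathbf y$, rounded down in each coordinate.
Rounding changes each inner product with $\mathbf u_i$ by at most $K$, while $|\langle\mathbf u_i,4K^2\mathbf y\rangle|\ge2K$.
So $\langle\mathbf u_i,\nu\rangle$ has the sign of $\langle\mathbf u_i,\mathbf z\rangle$.
The same argument with $-\mathbf z$ gives $\nu'$.
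\end{proof}

\subsection{A domain with locks}\label{ssec:locks}

To make membership queries about later levels uninformative, we attach a key to each point, and arrange that all points with a wrong key are labeled $1$.
Angluin and Kharitonov~\cite{AK} used digital signatures for a similar purpose.
Here no cryptography is needed, but the keys must be checked by a linear function.

Let $K=k+1$, assume that $r\ge16K$, and put
\[
R=r+2,\qquad B=8K^2R,\qquad G=r^2,\qquad\theta=\frac1{8rRB}.
\]
Choose $\eps$ in Section~\ref{sec:scales} so that $2\eps B<\theta/2$.
Then choose $0<\rho\le1/(4G)$ so small that
\begin{equation}\label{eq:rho}
4G^2RB\rho<\frac\theta2
\qquad\text{and}\qquad
\frac1{4\rho}>B(\eps^{-T}+2).
\end{equation}

The secret now consists of the schedule, together with independent uniform \textit{digits} $g_1,\ldots,g_T\in\{0,\ldots,G-1\}$.
We work in $\R^{3r+1}$, with two further coordinates $p_\ell$ and $q_\ell$ for each residue $\ell$ modulo $r$.
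All congruences below are modulo $r$.
The target has
\[
p_\ell^*=\sum_{i\in[T],\ i\equiv\ell}g_i\rho^i
\qquad\text{and}\qquad
q_\ell^*=(p_\ell^*)^2.
\]
A \textit{key} for level $t$ is a choice of $\gamma_i\in\{0,\ldots,G-1\}$ for each level $i\le t$ with $i\equiv t$.
It is \textit{correct} if $\gamma_i=g_i$ for all such $i$.
Writing $\gamma=\sum_i\gamma_i\rho^i$ and taking $\ell\equiv t$, we associate to the key the form
\[
\kappa=\theta w_0+\rho^{-2t-1}\big(q_\ell-2\gamma p_\ell+\gamma^2w_0\big).
\]
Note that $\kappa(\w^*)=\theta+\rho^{-2t-1}(p_\ell^*-\gamma)^2$.
If the key is correct, then $|p_\ell^*-\gamma|\le2G\rho^{t+1}$.
If its first wrong digit is at level $i$, then $|p_\ell^*-\gamma|\ge\rho^i-2G\rho^{i+1}\ge\rho^t/2$.
Thus
\begin{equation}\label{eq:key}
0\le\kappa(\w^*)-\theta\le4G^2\rho\ \text{ for a correct key,}
\qquad
\kappa(\w^*)\ge\frac1{4\rho}\ \text{ otherwise.}
\end{equation}

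Now take a level $t$, a key for it, and for each block $j$ a \textit{claimed history} $I_j\subseteq[t-1]$ of size at most $s$.
These define $R$ forms:
\begin{align*}
a_0&=\sigma_t-\frac{w_0}{2}+\kappa,\\
a_j&=\frac{w_0}{4r}-\eps^{-t}\Big(\lambda_j-w_0\sum_{i\in I_j}\eps^i\Big)+\kappa\qquad\text{for }j\in[r],\\
a_{r+1}&=\frac{w_0}{4}-(r+1)\kappa.
\end{align*}
If the claimed histories are the true ones, then Lemma~\ref{lem:scales}$(ii)$ gives
\begin{equation}\label{eq:circuit}
a_0+a_1+\cdots+a_{r+1}=0.
\end{equation}

Call a non-negative integer vector $\nu=(\nu_0,\ldots,\nu_{r+1})$ \textit{admissible} if it has at most $K$ non-zero entries, its sum is at most $B$, and
\[
\varphi(\nu):=\nu_0+\cdots+\nu_r-(r+1)\nu_{r+1}\ne0.
\]
The \textit{blocks of $\nu$} are the $j\in[r]$ with $\nu_j\ne0$.
For admissible $\nu$, define
\[
f_\nu=\sum_{l=0}^{r+1}\nu_la_l
\qquad\text{and}\qquad
\x_\nu=\frac{\rho^{2t+1}}{\varphi(\nu)}f_\nu.
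\]
Let $X$ be the set of all points $\x_\nu$, over all levels, keys, claimed histories, and admissible vectors.
This set does not depend on the secret.

The form $\kappa$ occurs in $f_\nu$ with coefficient $\varphi(\nu)$, so the coefficients of the variables $q_\ell$ in $\x_\nu$ sum to $1$.
Hence $X$ lies in an affine hyperplane that misses the origin.
We identify this hyperplane with $\R^{3r}$.
Every halfspace on it can be written as $\langle\w,\x\rangle\ge0$ with $\w\in\R^{3r+1}$.

\begin{lemma}\label{lem:size}
We have $|X|\le r^{8sK}$.
\end{lemma}

\begin{proof}
There are $T\le r^{2s}$ levels, at most $G^s=r^{2s}$ keys for each, and at most $(R(B+1))^K\le r^{4K}$ admissible vectors.
The point $\x_\nu$ depends on the claimed histories only for the blocks of $\nu$.
Each of these has at most $\sum_{i\le s}\binom Ti\le(er/2)^s\le r^{2s}$ possibilities.
The product is at most $r^{4s+4K+2sK}$, which is at most $r^{8sK}$ since $K\ge2$.
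\end{proof}

\begin{lemma}\label{lem:labels}
Let $\x_\nu$ be a point of level $t$.
\begin{enumerate}
\item[$(i)$] If its key is wrong, then its label is $1$.
\item[$(ii)$] If its key is correct, then its label is determined by $j_1,\ldots,j_{t-1}$ and by which block of $\nu$, if any, equals $j_t$.
\item[$(iii)$] If its key and claimed histories are the true ones, and $j_t$ is not a block of $\nu$, then its label is the sign of $\varphi(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The label is determined by the sign of $f_\nu(\w^*)/\varphi(\nu)$, and $1\le|\varphi(\nu)|\le RB$.
The terms of $f_\nu(\w^*)$ other than $\varphi(\nu)\kappa(\w^*)$ total at most $B(\eps^{-T}+2)$ in absolute value.
So $(i)$ follows from \eqref{eq:rho} and \eqref{eq:key}.

Suppose that the key is correct, and put
\[
M=\frac{\nu_0}{2}+\frac{\nu_{r+1}}{4}+\sum_{j=1}^r\nu_j\Big(\frac1{4r}-D_j\Big),
\quad\text{where}\quad
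D_j=\sum_{i=1}^t\big(\one[j_i=j]-\one[i\in I_j]\big)\eps^{i-t}.
\]
The levels after $t$ contribute at most $2\eps$ to $\sigma_t(\w^*)$ and to each $\eps^{-t}\lambda_j^*$.
Together with \eqref{eq:key}, this gives
\[
\big|f_\nu(\w^*)-M-\theta\varphi(\nu)\big|\le2\eps B+4G^2RB\rho<\theta.
\]
Each $D_j$ is an integer, so $M$ is a multiple of $1/(4r)$.
Since $\theta\le|\theta\varphi(\nu)|\le1/(8r)$, we get $|M+\theta\varphi(\nu)|\ge\theta$.
Therefore $f_\nu(\w^*)$ has the sign of $M+\theta\varphi(\nu)$, which proves $(ii)$.
In the situation of $(iii)$, we have $D_j=0$ for every block of $\nu$.
Hence $M\ge1/(4r)$ and $f_\nu(\w^*)>0$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:mem}
If $1\le k\le d/200$ and $n\ge d^{16k}$, then
\[
\Qm_k(d,n)=\Omega\Big(\frac{d^2\log n}{k^2\log d}\Big).
\]
In particular, $\Qm_1(d,n)=\Theta(d^2\log n/\log d)$ for $d\ge200$ and $n\ge d^{16}$.
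\end{theorem}

\begin{proof}
Take $r=2\lfloor d/6\rfloor$ and $s=\lfloor\log n/(8K\log r)\rfloor$.
Then $3r\le d$, $r\ge16K$, and $s\ge1$.
By Lemma~\ref{lem:size}, we have $|X|\le n$.

The teacher again keeps a current level $t$, starting at $1$, and answers in any truthful way once $t>T$.
At level $t$, we call $j_1,\ldots,j_{t-1}$ and $g_1,\ldots,g_t$ \textit{open}.
The teacher uses the open data freely.
It consults the rest of the secret only through two kinds of questions.
A \textit{block question} asks whether $j_t$ lies in a given set of at most $2K$ blocks, and a positive answer increases $t$ by one.
A \textit{digit question} asks whether $g_i$ equals a given value, where $t<i\le t+r$, and a positive answer sets $t=i$.
After any positive answer, the teacher starts again with the same query.

\textit{Equivalence queries.}
Let the query be a function of the halfspaces $\langle\w_i,\x\rangle\ge0$ for $i\in[k]$.
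Form $a_0,\ldots,a_{r+1}$ at level $t$ from the correct key and the true histories, which are open.
By \eqref{eq:circuit}, each vector $(a_0(\w_i),\ldots,a_{r+1}(\w_i))$ has sum zero.
Apply Lemma~\ref{lem:radon} to these $k$ vectors and to $(1,\ldots,1,-(r+1))$.
We obtain admissible $\nu$ and $\nu'$ such that $\varphi(\nu)$ and $\varphi(\nu')$ have opposite signs.
For each $i$, the numbers $f_\nu(\w_i)$ and $f_{\nu'}(\w_i)$ either have opposite signs or both vanish.
Hence each of the $k$ halfspaces takes the same value at $\x_\nu$ and $\x_{\nu'}$, and so does the query.

The teacher asks whether $j_t$ is a block of $\nu$ or of $\nu'$.
If not, then Lemma~\ref{lem:labels}$(iii)$ gives the labels of the two points, and these labels are opposite.
The teacher returns the point that the query misclassifies.

\textit{Membership queries.}
Write the queried point as $\x_\nu$, with level $t'$ and key $(\gamma_i)$, using one fixed description if there are several.
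If the key disagrees with an open digit, then the answer is $1$ by Lemma~\ref{lem:labels}$(i)$.
Otherwise there are three cases.
\begin{itemize}
\item If $t'<t$, then the key is correct, and the open data determine the label by Lemma~\ref{lem:labels}$(ii)$.
\item If $t'=t$, then the key is correct, and the teacher asks whether $j_t$ is a block of $\nu$.
A negative answer determines the label by Lemma~\ref{lem:labels}$(ii)$.
\item If $t'>t$, then let $i$ be the first level after $t$ with $i\equiv t'$.
The teacher asks whether $g_i=\gamma_i$.
A negative answer shows that the key is wrong, so the label is $1$.
\end{itemize}

\textit{Counting the queries.}
Fix a deterministic learner.
It cannot finish before $t$ exceeds $T$.
Let $Y_1$ and $Y_2$ be the numbers of positive answers to block and digit questions.
Since the level rises from $1$ to $T+1$, we have
\[
Y_1+Y_2\le T\le Y_1+rY_2.
\]

Condition on all digits and on $j_1,\ldots,j_{t-1}$.
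Until $j_t$ becomes open, the interaction depends on it only through the block questions at level $t$.
So Lemma~\ref{lem:guess} applies to these questions, with $A>r/2$ and $q=2K$.
Similarly, condition on the schedule and on all digits except $g_i$.
Until $g_i$ becomes open, the interaction depends on it only through the digit questions about it.
So Lemma~\ref{lem:guess} applies to these, with $A=G$ and $q=1$.
Averaging over the conditioning and summing over the levels, the expected number of questions is at least
\[
\frac{r}{8K}\,\E Y_1+\frac{r^2}{2}\,\E Y_2\ \ge\ \frac{r}{8K}\,\E[Y_1+rY_2]\ \ge\ \frac{rT}{8K}.
\]
At most $T$ answers are positive, and each negative answer completes a different query.
Since $r\ge16K$, the average number of queries is at least
\[
\frac{rT}{8K}-T\ \ge\ \frac{rT}{16K}\ =\ \frac{r^2s}{32K}\ =\ \Omega\Big(\frac{d^2\log n}{k^2\log d}\Big).
\]
For $k=1$, the matching upper bound is in Proposition~\ref{prop:upper}.
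\end{proof}

\section{Conclusion}

We have determined the worst-case query complexity of properly learning halfspaces on $n$ points in $\R^d$, once $n$ is at least a fixed power of $d$.
It is $\Theta(d^2\log n)$ from counterexamples alone, and $\Theta(d^2\log n/\log d)$ with membership queries, whereas unrestricted guesses need only $O(d\log n)$.
In both proper settings the classical algorithm is optimal, and randomization does not help.
The hard instances rely on coordinates of very different magnitudes.
This is why floating-point inputs are harder than fixed-point inputs by a factor of $d$.

We end with three questions that our results leave open.

\begin{question}
When $n/d^2$ tends to infinity more slowly than every positive power of $d$, Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} differ by a factor of at most $O(\log d)$.
Is $Q(d,n)=\Theta(d^2\log(1+n/d^2))$ in this window as well?
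\end{question}

\begin{question}
How many halfspaces must each guess combine in order to achieve $O(d\log n)$ queries for all $n$?
Majority votes of $O(d)$ halfspaces suffice, by the work of Hanneke, Livni, and Moran~\cite{HLM}.
Theorem~\ref{thm:mem} shows that $\Omega(\sqrt{d/\log d})$ are needed, however they are combined.
\end{question}

\begin{question}
Does a lower bound quadratic in $d$ hold for proper learning in the two-party model of~\cite{BKMS}?
Our teacher withholds the informative counterexamples, whereas cooperating parties may choose which examples to send.
\end{question}

\end{document}
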